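# Random Radial and Spiral Trajectories Are Asymptotically as Informative as Scattered Samples for Weakly Mixing Images

Claude

*Autonomous unpublished manuscript*

**Abstract:** (1) Purpose: We determine when the geometry of a random MRI trajectory affects the information in the data, beyond its sampling density. (2) Methods: We study real stationary images of finite variance in the large-image limit, with one coil, Gaussian noise and conjugate-symmetric grid masks. A mask is a union of independent thin shots. We compare it with masks made of narrow frequency bands. (3) Results: Under a non-resonance condition, the information per pixel converges to a variational formula that depends on the mask only through its density. With an arbitrarily weak full scan of generic strength added, the Bayes error converges to that of a denoising problem. A regular ensemble of planar curves matches scattered sampling for all weakly mixing images if and only if its curves overlap their own translates for only countably many shifts. Randomly rotated spokes and spirals pass this test. Cartesian lines fail it, although they attain the formula for mixing images. (4) Conclusion: In this model, one denoising functional governs all non-resonant trajectories.

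**Keywords:** MRI reconstruction; Sampling trajectories; Mutual information.

## 1. Introduction

MRI data are acquired with many sampling ratios and patterns, and a useful image prior should serve all of them. For an image $\mathbf x$ and a mask $S$, we write the acquisition as

$$\mathbf y=\mathbf P_S\mathcal F(\mathbf x+s^{-1/2}\mathbf z).\tag{1}$$

Here $\mathcal F$ is the unitary discrete Fourier transform, $\mathbf P_S$ keeps the frequencies in $S$, $\mathbf z$ is standard Gaussian noise, and $s>0$.

Bian, Chen, Ye and Zhang [1] reconstruct $\mathbf x$ by approximately solving

$$\min_{\mathbf x}\ \tfrac12\|\mathbf P_S\mathcal F\mathbf x-\mathbf y\|^2+\lambda_S\,r(\mathbf x),\tag{2}$$

with a task-invariant regularizer $r$ and a task-specific weight $\lambda_S$. In their experiments a regularizer trained on radial masks transfers to Cartesian masks, although the Cartesian tasks are harder. Lower ratios also call for larger weights.

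These findings raise a question that precedes any choice of network: how different are the tasks themselves? An $N\times N$ radial mask contains order $N^2$ samples but only order $N$ independent choices, so it need not behave like independently scattered samples. We answer the question for large real stationary images and random symmetric trajectories. Our contributions are as follows:

1. **An exact limit for trajectories.** Independent thin shots that do not resonate with the image give the same limiting information as scattered samples of equal density, at every noise level (Theorem 1).
2. **Task-invariant and task-specific parts.** Under the same assumptions, and with a weak full scan of generic strength, the Bayes error equals a denoising error for the same prior. The task enters through a frequency weight that increases with the number of shots (Theorem 2).
3. **A classification.** We characterize the regular planar curve ensembles that match scattered sampling for every weakly mixing image (Theorem 3). Random spokes and spirals do. Cartesian lines can lose an arbitrarily large factor (Proposition 2).

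Section 2 reviews related work, and Section 3 states the model and theorems. Sections 4 and 5 treat the standard trajectories, and Section 6 concludes. The theorems are proved in Appendix A.

## 2. Related work

### 2.1. Sampling patterns in MRI

Variable-density sampling is central to compressed sensing MRI [2,3]. Recovery guarantees exist for continuous trajectories [4] and for blocks of samples [5]. In particular, Boyer, Bigot and Weiss [5] show that line sampling is sensitive to the arrangement of a sparse support. Proposition 2 uses the same mechanism. These guarantees concern sparse recovery and contain constants and logarithmic factors. Millard et al. [6] found empirically that a variable-density reconstruction algorithm behaves like denoising in colored Gaussian noise.

### 2.2. Exact asymptotics

The closest earlier work is that of Tulino, Caire, Verdú and Shamai [7]. They derived a replica prediction for independent Bernoulli–Gaussian pixels and Haar measurements, and conjectured it for scattered Fourier samples. The relative entropy in (3) already appears in their rigorous formula for a known support. Replica formulas have been proved for Gaussian matrices [8] and, at high temperature, for rotationally invariant matrices [9]. Universality for structured matrices is known for convex estimators and first-order methods [10,11]. These results do not cover dependent pixels sampled along trajectories.

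Our proof uses the information–estimation identity [12], the Lovász extension [13], Poisson interpolation for submodular functions [14], monotonicity of lattice minimizers [15], Ekeland's principle [16] and Kieffer's random past [17]. The Gaussian behavior of narrow bands is related to the central limit theorem in [18]. Comparing a nonlocal system with a local one is in the spirit of spatial coupling as a proof technique [19].

## 3. Proposed Framework

### 3.1. The task-invariant functional

Let $\Lambda_N=\{0,\dots,N-1\}^d$ and $n=N^d$. We make the following assumption on the image.

- **(a1):** $\mathbf x=X_{\Lambda_N}$, where $X$ is a real, centered, stationary field on $\mathbb Z^d$ with finite variance.

Frequencies lie on the grid of spacing $1/N$ in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We identify grid functions with step functions and write $|\cdot|$ for Lebesgue measure, so $|S|$ is the sampling ratio. Masks and frequency bands are symmetric under $\omega\mapsto-\omega$. A *profile* is a bounded, even, nonnegative Borel function $t$, and $t(D)$ is its Fourier multiplier. For profiles, $t_N\to t$ means uniformly bounded convergence in $L^1$.

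For a grid profile define

$$I_N(t)=n^{-1}I\big(\mathbf x;\sqrt t(D)\mathbf x+\mathbf z\big).$$

Lemma A1 shows that $I_N(t_N)$ has a limit $\mathcal I(t)$ whenever $t_N\to t$. If $\inf t>0$ and $Z$ is white Gaussian noise, then observing $Y_t=\sqrt t(D)X+Z$ is a denoising problem with noise spectrum $1/t$. Its Bayes error is

$$\mathcal E(t)=\mathbb E\big(X_0-\mathbb E[X_0\mid Y_t]\big)^2.$$

We allow a *pilot scan* $\sqrt\varepsilon\,\mathbf x+\mathbf z'$ with independent noise and $\varepsilon\ge0$. The information per pixel in (1) and the pilot is $I_N(\varepsilon+s1_S)$. For a density $0\le p\le1$, put

$$\Phi_\varepsilon(p)=\inf_{0\le q\le1}\Big\{\mathcal I(\varepsilon+sq)+\frac12\int_{\mathbb T^d}\mathrm{kl}(p,q)\Big\},\tag{3}$$

where $q$ ranges over profiles and $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

### 3.2. Random trajectories

Let $\mathcal A$ be a compact metric space. Each $a\in\mathcal A$ labels a closed symmetric null set $\gamma_a\subset\mathbb T^d$, which depends continuously on $a$ in the Hausdorff metric. The corresponding *shot* is a symmetric grid set $T_N(a)$, measurable in $a$, with $\sup_a|T_N(a)|\to0$.

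Labels are drawn from a Poisson process with finite intensity $\nu_N$, independently of the image and noise. The mask $S_N$ is the union of their shots and a grid approximation of a fixed, possibly empty, calibration region $B_0$. We require the sampling intensity to be regular.

- **(a2):** There are a nonzero finite measure $\mu$ on $\{(a,\omega):\omega\in\gamma_a\}$ and finite Borel partitions of $\mathcal A$ with mesh tending to zero, with the following property. For every cell $A$, the measure $\mu(A\times d\omega)$ has a density $\rho_A$, and
$$\rho_{N,A}(k):=\nu_N\{a\in A:k\in T_N(a)\}\longrightarrow\rho_A\quad\text{in }L^1.$$

Write $\rho_N$ and $\rho$ for the sums over all cells. The sampling density is $p=1$ on $B_0$ and $p=1-e^{-\rho}$ elsewhere. Replacing the Poisson number of shots by its rounded mean changes only $o(n)$ samples in expectation.

The *resonance set* is

$$\Theta=\big\{\theta:\ \mu\{(a,\omega):\omega+\theta\in\gamma_a\}>0\big\}.$$

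It contains $0$, and $|\Theta|=0$ by Fubini's theorem. For a centered square-integrable function $f$ of $X$, let $\sigma_f$ be the spectral measure of the field of its translates.

- **(a3):** Every $\sigma_f$ vanishes on every translate of $\Theta$.

Recall that $X$ is *weakly mixing* exactly when no $\sigma_f$ has an atom. Thus (a3) is weak mixing whenever $\Theta$ is countable.

### 3.3. Main results

**Theorem 1.** *Assume (a1) and (a2), and let $s>0$, $\varepsilon\ge0$. Then*
$$\limsup_N\mathbb E\,I_N(\varepsilon+s1_{S_N})\le\Phi_\varepsilon(p).$$
*If (a3) also holds, then $I_N(\varepsilon+s1_{S_N})\to\Phi_\varepsilon(p)$ in probability.*

**Theorem 2.** *Assume (a1)–(a3). For $\varepsilon>0$, the infimum in (3) is attained at some $q\le p$. For all but countably many $\varepsilon>0$, the Bayes mean squared error per pixel, given (1) and the pilot, converges in probability to $\mathcal E(\varepsilon+sq)$. If $\rho$ is multiplied by a constant greater than one, every new minimizer is at least $q$ almost everywhere.*

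Thus fewer shots mean a smaller weight $\varepsilon+sq$ on the data relative to the prior, in line with the trend reported in [1]. Discarding the pilot cannot help, so the limit is also an asymptotic lower bound for every method that uses (1) alone.

A *curve ensemble* is the following special case with $d=2$. Each $\gamma_a$ is a finite union of rectifiable curves, with length at most $Cr$ in every disc of radius $r$. The shot $T_N(a)$ consists of the grid points within distance $1/(2N)$ of $\gamma_a$. Finally, $\nu_N=N\nu$, and $\mu$ is $\nu(da)$ times arclength on $\gamma_a$.

**Theorem 3.** *Consider a curve ensemble satisfying (a2), with $B_0=\emptyset$. Then $I_N(s1_{S_N})\to\Phi_0(p)$ in probability for all $s>0$ and all weakly mixing images satisfying (a1) if and only if $\Theta$ is countable.*

## 4. Standard trajectories

**Scattered samples.** Take $\gamma_a=\{a,-a\}$, rounded to the grid, and $\nu_N=\frac n2\rho(a)\,da$. Conjugate pairs are then sampled independently.

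**Cartesian lines.** Take the curve ensemble $\gamma_a=\{a,-a\}\times\mathbb T$ with $\nu=\frac12\rho(a)\,da$. In these first two cases $\rho\ge0$ is any nonzero even integrable function.

**Spokes and spirals.** Fix $\psi\in C^1[0,\frac12]$ and $c>0$. Take the curve ensemble
$$\gamma_a=\{\pm re^{i(a+\psi(r))}:0\le r\le\tfrac12\},\qquad \nu=c\,da\ \text{ on }\mathbb R/\pi\mathbb Z.$$
Radial spokes correspond to $\psi=0$.

**Proposition 1.** *These ensembles satisfy (a2). For scattered samples, spokes and spirals, (a3) is weak mixing of $X$. For Cartesian lines, (a3) is weak mixing of the single shift along the first axis.*

*Proof.* For scattered samples and lines, (a2) follows from the convergence of cell averages. Their resonance sets are $\{0\}$ and $\{0\}\times\mathbb T$, respectively. The first marginal of $\sigma_f$ is the spectral measure for the first shift, which gives the Cartesian assertion.

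For spokes and spirals, let $A$ be an interval. Approximating the curve by its tangent gives, almost everywhere in the disc,
$$\rho_{N,A}(re^{i\varphi})\to c\,r^{-1}\sqrt{1+r^2\psi'(r)^2}\;1_A(\varphi-\psi(r)).$$
The limit is zero outside the disc. The bound $\rho_{N,A}\le C/r$ then gives (a2).

A curve of finite length meets at most countably many circles in positive length. Hence, for a fixed nonzero vector $\theta$ and almost every $\omega\in\gamma_0$, we have $\omega+e^{-ia}\theta\notin\gamma_0$ for almost every $a$. Applying this to each lift of a nonzero point of $\mathbb T^2$ shows that $\Theta=\{0\}$. ∎

Every mixing field satisfies both conditions. Examples include all square-integrable translation-equivariant functions of white noise, such as outputs of stride-one convolutional generators.

## 5. Comparison of radial and Cartesian sampling

### 5.1. A strict separation

Let $X_x=\chi_xG_x$, where $G$ is white Gaussian noise and $\chi$ is an independent stationary $\{0,1\}$-valued field of zero entropy. Revealing $\chi_{\Lambda_N}$ costs $o(n)$ nats. With $\Delta=\operatorname{diag}(\chi_{\Lambda_N})$, it follows that

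$$I_N(t)=\frac1{2n}\mathbb E\log\det\big(I+\Delta\,t(D)\Delta\big)+o(1),\tag{4}$$

uniformly in $t$.

**Proposition 2.** *Let $\chi_{(x_1,x_2)}=b_{x_2}$, with independent Bernoulli$(\beta)$ variables $b_j$ and $0<\beta<1$. Then $X$ is weakly mixing. Consider a radial or spiral ensemble of density $p$. Any masks made of full lines parallel to the $\omega_2$ axis, with ratios tending to $\int p$, have limiting information*
$$\tfrac\beta2\log(1+s)\int p\ <\ \Phi_0(p).$$
*The ratio of the two sides can be made arbitrarily small.*

*Proof.* The rows of $X$ are independent and identically distributed, so $X$ is weakly mixing. For these line masks $1_S(D)$ commutes with $\Delta$, and (4) gives the left side.

Jensen's inequality, applied in an eigenbasis of the compression, gives $\log\det(I+\Delta t(D)\Delta)\ge\operatorname{tr}\big(\Delta\log(I+t(D))\big)$. Hence
$$2\Phi_0(p)\ge\int\min_q\{\beta\log(1+sq)+\mathrm{kl}(p,q)\}.$$
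The log-sum inequality gives

$$\log(1+uq)+\mathrm{kl}(p,q)\ge p\log(1+u)\qquad(u\ge0).\tag{5}$$

For $0<p<1$ and $u>0$, this is strict at $q=p$. Since $(1-\beta)\mathrm{kl}(p,q)>0$ elsewhere, the minimum exceeds $\beta p\log(1+s)$.

The minimum is also at least $\min(\beta,p)\log s-\log2$. Take $B_0=\emptyset$ and $c$ small, choose $\beta$ below the infimum of $p$ on the disc, and let $s\to\infty$. The limiting ratio is at most $\frac4\pi\int p$, which tends to zero with $c$. ∎

### 5.2. Future work and open challenges

The proof needs independent random shots, so it does not cover equispaced or golden-angle spokes. Theorem 2 needs the pilot, although Theorems 1 and 3 do not. Complex images, multiple coils and nonstationary anatomy are outside the model. We do not show that (2), or any efficient algorithm, attains the Bayes error.

## 6. Conclusions

For large stationary images, random non-resonant trajectories affect the information per pixel only through their density. Random spokes and spirals are non-resonant for every weakly mixing image. Cartesian lines match scattered sampling when the image is weakly mixing in the undersampled direction, and can fall far short otherwise.

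## Appendix A. Convergence Analysis

We assume (a1) and (a2), and also (a3) in Sections A.2 and A.3. Fix $\varepsilon>0$. For random vectors, $\|V\|_2^2=\mathbb E|V|^2$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and trace norms.

We first show that a thin non-resonant band carries a Gaussian amount of information. We then compare the effect of adding shots with that of adding whole bands.

### A.1. Information rates

Put $J(V\mid\mathcal G)=I(V;V+Z\mid\mathcal G)$, with independent standard Gaussian $Z$. Up to a constant this is a conditional differential entropy. It is therefore subadditive over coordinates and continuous along increasing σ-fields. Enlarging $\mathcal G$ to $\mathcal G'$ decreases it by an amount between $0$ and $I(V;\mathcal G'\mid\mathcal G)$. Moreover,

$$J(V\mid\mathcal G)\le\tfrac12\mathbb E\log\det\big(I+\mathbb E[VV^\top\mid\mathcal G]\big)\le\tfrac12\|V\|_2^2.\tag{A1}$$

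By [12], $J(\sqrt\lambda V\mid\mathcal G)$ is concave in $\lambda$, with derivative half the Bayes error. Splitting the noise into parts of variance $\lambda$ and $1-\lambda$ thus gives $J(V)\le J(V')/\lambda+J(V-V')/(1-\lambda)$, also conditionally. Optimizing over $\lambda$ yields

$$\big|J(V\mid\mathcal G)^{1/2}-J(V'\mid\mathcal G)^{1/2}\big|\le\|V-V'\|_2/\sqrt2.\tag{A2}$$

**Lemma A1.** *The limit $\mathcal I(t)$ exists. For $h\ge0$, the increment $\mathcal I(t+h)-\mathcal I(t)$ is nonnegative and nonincreasing in $t$ (submodularity). For constants $\lambda\ge0$, and for profiles bounded away from zero in the second inequality,*

$$\mathcal I(t+\lambda)-\mathcal I(t)\le\tfrac\lambda2\mathbb EX_0^2,\qquad|\mathcal I(t)-\mathcal I(t')|\le\tfrac12\int|\log(t/t')|.\tag{A3}$$

*These properties also hold for $I_N$.*

*Proof.* An observation with profile $t+h$ is equivalent to two observations with profiles $t$ and $h$ and independent noises. So $n(I_N(t+h)-I_N(t))$ equals $J(\sqrt h(D)\mathbf x\mid\mathcal G)$, where $\mathcal G$ is generated by the first observation. This gives monotonicity and submodularity. Each Fourier coefficient can be estimated from $\mathcal G$ with error at most $1/t$, so (A1) and Hadamard's inequality give (A3).

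If $\sqrt t$ is a trigonometric polynomial, cyclic and ordinary convolution differ on $o(n)$ pixels. Then (A2) and subadditivity over boxes give the limit. The bounds (A3) extend it to all profiles and approximating sequences. ∎

Let $\Pi$ be the Pinsker σ-field of $X$, its largest invariant σ-field of zero entropy. For $t\ge\varepsilon$, put
$$\mathcal Y_t=\sigma(Y_t)\vee\Pi,\qquad U=X-\mathbb E[X\mid\mathcal Y_t].$$
A finite filter applied to $U$ gives the optimal error for the filtered image. Hence $U$ has a spectral density $v_t\le1/t$, which is nonincreasing in $t$. Let $v_t^+=\lim_{\lambda\downarrow0}v_{t+\lambda}$, and call $t$ *regular* if $v_t^+=v_t$. By monotonicity, $t+\lambda$ is regular for all but countably many $\lambda>0$.

We use two standard approximations. First, let a centered field be stationary under a finite-index sublattice and have bounded covariance operator. If $h_N\to h$, then cyclic filtering by $\sqrt{h_N}$ and ordinary filtering by $\sqrt h$ differ on $\Lambda_N$ by $o(n)$ in squared norm. Second, the covariance of $U_{\Lambda_N}$ is within $o(n)$ in trace norm of a circulant $V_N$ whose symbol tends to $v_t$. Both facts are clear for trigonometric polynomials and follow in general by $L^2$ approximation.

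**Lemma A2.** *If $t\ge\varepsilon$ and $h_N\to h$, then*

$$\mathcal I(t+h)-\mathcal I(t)=\lim_Nn^{-1}J\big(\sqrt{h_N}(D)U_{\Lambda_N}\mid\mathcal Y_t\big),\tag{A4}$$

$$\tfrac12\int hv_{t+h}\le\mathcal I(t+h)-\mathcal I(t)\le\tfrac12\int\log(1+hv_t^+).\tag{A5}$$

*Also, $v_{t+g}\to v_t^+$ in $L^1$ as $\int g\to0$ with $\inf g>0$. The lemma remains true if $\Pi$ is omitted from the definitions.*

*Proof.* Put $V=\sqrt h(D)X$. We have $\mathcal I(t+h)=\lim n^{-1}J((\sqrt t(D)X,V)_{\Lambda_N})$. For polynomial symbols this follows as in Lemma A1. In general, approximate the symbols boundedly in $L^2$ of Lebesgue measure plus $\sigma_{X_0}$, and use (A2) and (A3). By the chain rule, the increment equals
$$\lim n^{-1}J\big(V_{\Lambda_N}\mid(Y_t)_{\Lambda_N}\big)\ \ge\ \limsup n^{-1}J(V_{\Lambda_N}\mid\mathcal Y_t).$$

Conversely, tile $\Lambda_N$ by cubes of side $L$. Reveal the translates of a finite partition in $\Pi$, at a cost of $o(n)$. For each interior cube, retain only its translate of the partition and a fixed finite window of $Y_t$. Use subadditivity, and then let the partitions and windows increase. This bounds the increment by $L^{-d}J(V_{\Lambda_L}\mid\mathcal Y_t)$ for every $L$. Subtracting the conditional mean proves (A4).

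Concavity in the signal strength gives, for every $L$,

$$J(V_{\Lambda_L}\mid\mathcal Y_t)\ge\tfrac12L^d\int hv_{t+h},\tag{A6}$$

because observing the noisy $V$ outside the cube only reduces the Bayes error. This is the lower bound in (A5). The upper bound with $v_t$ follows from (A1) and (A4). Apply it at $t+\lambda$ and let $\lambda\downarrow0$ to obtain $v_t^+$.

Finally, $v_{t+g}\le v_t^+$, while
$$\tfrac\lambda2\int v_{t+g}\ge\mathcal I(t+g+\lambda)-\mathcal I(t+g)\to\mathcal I(t+\lambda)-\mathcal I(t)\ge\tfrac\lambda2\int v_{t+\lambda}.$$
Letting $\lambda\downarrow0$ proves the convergence of $v_{t+g}$. Only the zero entropy of $\Pi$ was used, so it may be replaced by the trivial σ-field. ∎

### A.2. Thin frequency bands

We need a weak form of the Rokhlin–Sinai theorem (see [20]), and include a proof.

**Lemma A3.** *Let $f$ be a square-integrable function of $X$ and of an independent i.i.d. field. If $\mathbb E[f\mid\Pi]=0$, its translates $f_c$ tend weakly to zero as $|c|\to\infty$. The translates may be restricted to a sublattice that indexes the i.i.d. field.*

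*Proof.* The part $f-\mathbb E[f\mid X]$ is a limit of conditionally centered functions of $X$ and finitely many i.i.d. coordinates. Their distant translates are orthogonal. So we may assume that $f$ is a function of $X$.

Weak limits of its translates are orthogonal to $L^2(\Pi)$. It therefore suffices to show that weak limits of distant translates of any function of $X$ are $\Pi$-measurable. By approximation, take that function $f$ to be finite-valued.

Let $f_{c_j}\to g$ weakly, with distinct $c_j$. By the Banach–Saks theorem, we may assume that the Cesàro means converge in $L^2$. If $\zeta$ is an independent Bernoulli$(\delta)$ field, then $(\delta m)^{-1}\sum_{j\le m}\zeta_{c_j}f_{c_j}\to g$ as well. The field generated by $g$ is thus a factor of $(\zeta_cf_c)_c$, whose entropy tends to zero with $\delta$. ∎

Fix a regular $t$ and a finite-valued quantization $Q_x$ of $U_x$. Divide $\mathbb Z^d$ into cubes $b$ of side $L$, and write $Q_b$ for the values in a cube. Give the cubes independent uniform labels $\alpha_b\in[0,1]$. Let $\mathcal H$ be generated by $\mathcal Y_t$ and all labels. Let $\mathcal H_b$ also reveal every $Q_c$ with $\alpha_c>\alpha_b$. Define
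$$\xi_b=Q_b-\mathbb E[Q_b\mid\mathcal H_b],\qquad\Gamma_b=\mathbb E[\xi_b\xi_b^\top\mid\mathcal H_b].$$
Given the labels, the $\xi_b$ are bounded martingale differences in decreasing label order.

**Lemma A4.** *The quantization and $L$ can be chosen to make $L^{-d}\|U_b-\xi_b\|_2^2$ arbitrarily small.*

*Proof.* Choose $\|Q_0-U_0\|_2\le\delta$, and let $\bar H=\lim_LL^{-d}H(Q_b\mid\mathcal Y_t)$. Apply the chain rule in a large box in label order, retaining only earlier cubes within a fixed distance. Letting the box and then the distance grow gives $H(Q_b\mid\mathcal H_b)\ge L^d\bar H$. Hence $I(Q_b;\mathcal H_b\mid\mathcal Y_t)=o(L^d)$, and
$$J(\sqrt\lambda Q_b\mid\mathcal Y_t)\le\tfrac\lambda2\|\xi_b\|_2^2+o(L^d).$$
Combine this with (A2) and with (A6) for $h=\lambda$. Let $L\to\infty$ and then $\lambda\downarrow0$. Regularity gives
$$\liminf_LL^{-d/2}\|\xi_b\|_2\ge\|U_0\|_2-\delta.$$
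On the other hand, $L^{-d/2}\|Q_b\|_2\le\|U_0\|_2+\delta$. The identity $\|Q_b-\xi_b\|_2^2=\|Q_b\|_2^2-\|\xi_b\|_2^2$ finishes the proof. ∎

Take $N$ divisible by $L$, restrict the fields to $\Lambda_N$, and put $\Sigma=\mathbb E[\xi\xi^\top\mid\Pi]$. This matrix is block diagonal and uniformly bounded.

**Lemma A5.** *Fix the construction above. Let $A=\sqrt h(D)$ for a grid profile $h\le s$ with $\int h=w$. Uniformly in $N$ and $h$, as $w\to0$,*
$$0\le\tfrac12\mathbb E\log\det(I+A\Sigma A)-J(A\xi\mid\mathcal H)\le n\,o(w).$$

*Proof.* The first inequality follows from (A1). Below, constants may depend on the construction and on $s$. Let $A_b$ be the columns of $A$ belonging to cube $b$. For a fixed integer $m$ and $0\le j\le m$, put
$$\hat K_j=I+\sum_{\alpha_b\le j/m}A_b\Gamma_bA_b^\top,\qquad K_j=\mathbb E[\hat K_j\mid\Pi].$$
Then $K_0=I$, $K_m=I+A\Sigma A$ and $0\preceq K_j-K_{j-1}\preceq(C/m)I$.

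Write $f_b=1_{\alpha_b\le j/m}\Gamma_b-\mathbb E[1_{\alpha_b\le j/m}\Gamma_b\mid\Pi]$ and $M=A^2$. The entries of $M$ are at most $w$ in modulus, and $\|M\|_F^2\le swn$. Therefore

$$\mathbb E\|\hat K_j-K_j\|_F^2=\sum_{b,c}\mathbb E\operatorname{tr}(f_bM_{bc}f_cM_{cb})=n\,o(w).\tag{A7}$$

Indeed, pairs within a fixed distance contribute $O(nw^2)$, and the correlations of the other pairs are uniformly small by Lemma A3.

Let $O=A\xi+Z$. For $(j-1)/m<\alpha_b\le j/m$, define
$$\vartheta_b=A_b^\top K_j^{-1}\Big(O-\sum_{\alpha_c>\alpha_b}A_c\xi_c\Big).$$
This is a function of $O$ and $\mathcal H_b$. Since $\xi_b$ is bounded, its conditional log moment generating function at $\vartheta$ is at most $\frac12\vartheta^\top\Gamma_b\vartheta+C|\vartheta|^3$. The chain rule and the Donsker–Varadhan inequality give
$$J(A\xi\mid\mathcal H)\ge\sum_bI(Q_b;O\mid\mathcal H_b)\ge\sum_b\mathbb E\Big[\vartheta_b^\top\xi_b-\tfrac12\vartheta_b^\top\Gamma_b\vartheta_b-C|\vartheta_b|^3\Big].$$
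Given $\mathcal H$, the vector $\vartheta_b$ is a sum of martingale differences and Gaussian noise, with squared coefficients summing to $O(w)$. Azuma's inequality gives $\mathbb E|\vartheta_b|^3=O(w^{3/2})$.

Put $\hat D_j=\hat K_j-\hat K_{j-1}$ and $a_j=\mathbb E\operatorname{tr}K_j^{-1}(K_j-K_{j-1})$. By martingale orthogonality, the terms $\vartheta_b^\top\xi_b$ of stage $j$ have total expectation $a_j$. The terms $\vartheta_b^\top\Gamma_b\vartheta_b$ have total expectation at most
$$\mathbb E\operatorname{tr}(K_j^{-1}\hat D_jK_j^{-1}\hat K_j)\le a_j+\mathbb E\|\hat D_j\|_F\|\hat K_j-K_j\|_F=a_j+n\,o(w).$$
Here we used (A7) and $\|\hat D_j\|_F^2\le Cwn$.

Finally, $K_j\preceq(1+C/m)K_{j-1}$ and concavity of $\log\det$ give $\mathbb E\log\det K_m\le(1+C/m)\sum_ja_j$. Since $\sum_ja_j\le Cwn$, the claim follows by taking $m$ large and then $w$ small. ∎

Let $\mathcal S$ be the class of finite measures that vanish on all translates of $\Theta$. Call a band $E$ *$(\sigma,w_0)$-thin* if $|E|\le w_0$ and $\|\sigma*1_E\|_2^2\le w_0|E|$.

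**Lemma A6.** *Given a profile $t\ge\varepsilon$ and $R,\eta>0$, there are a band $\Omega$ with $|\Omega|\le\eta$, a measure $\sigma\in\mathcal S$ and $w_0>0$ with the following property. Suppose $E$ is $(\sigma,w_0)$-thin and profiles $h,g$ satisfy*
$$h\le s1_{E\setminus\Omega},\qquad g\le s,\qquad gh=0,\qquad\int g\le R|E|.$$
*Then*
$$\mathcal I(t+g+h)-\mathcal I(t+g)\ge\tfrac12\int\log(1+hv_t^+)-\eta|E|.$$

*Proof.* **Step 1.** We first prove the claim for regular $t$ and for $g$ that also vanishes on $\Omega$.

Let $e$ be the spectral density of $U-\xi$ after a uniformly random shift in $\Lambda_L$. Fix $\delta\in(0,1)$. By Lemma A4, we can arrange that $\Omega=\{e>\delta\}$ has measure at most $\eta$.

Put $w=|E|$. Choose $h_N\to h$ and $g_N\to g$, bounded by $s$, with disjoint supports and $|\{h_N>0\}|\le w+o(1)$. Write $A=\sqrt{h_N}(D)$, $A'=\sqrt{g_N}(D)$ and $A''=A+A'$. Up to $o(n)$,
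$$\|A''(U-\xi)\|_2^2\le\delta(R+s)wn,\qquad\|A''U\|_2^2\le(R+s)wn/\varepsilon.$$
By (A2), (A4) and Lemma A5, the increment in the statement therefore equals

$$\frac1{2n}\mathbb E\big[\log\det(I+A''\Sigma A'')-\log\det(I+A'\Sigma A')\big]\tag{A8}$$

up to an error $C\sqrt\delta\,w+o(w)+o_N(1)$. Here $C$ depends only on $R,s,\varepsilon$. The same bounds give
$$\|A''(\mathbb E\Sigma-V_N)A''\|_1\le C\sqrt\delta\,wn+o(n).$$

Next, $\Sigma-\mathbb E\Sigma$ is a finite sum of diagonal matrices times shifts. Expanding the indicators of residue classes modulo $L$ in characters, we may take each diagonal to be a character times a centered stationary function of $X$. For such a diagonal $f$,
$$n^{-1}\mathbb E\|A\operatorname{diag}(f)A''\|_F^2=\sum_\theta\big(h_N*(h_N+g_N)\big)(\theta)\;n^{-1}\mathbb E|\mathcal Ff(\theta)|^2.$$
The convolutions converge uniformly, and the weights converge weakly to a translate of a spectral measure. Shifts commute with $A''$. So (a3) provides $\sigma\in\mathcal S$, independent of $h$ and $g$, with
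$$\limsup_Nn^{-1}\mathbb E\|A(\Sigma-\mathbb E\Sigma)A''\|_F^2\le\int(h+g)(\sigma*h)\le Cw\sqrt{w_0}.$$

Let $P$ project onto the frequencies where $h_N>0$, and put $M=A''(\Sigma-V_N)A''$. Then
$$A''\Sigma A''-(AV_NA+A'\Sigma A')=PM+(I-P)MP.$$
Since $P$ has rank at most $wn+o(n)$, the expected trace norm of this difference is at most $C(\sqrt\delta+w_0^{1/4})wn+o(n)$. The function $\log\det(I+\cdot)$ is 1-Lipschitz in trace norm on positive semidefinite matrices, and $A,A'$ have orthogonal ranges. Hence (A8) equals $\frac12\int\log(1+hv_t)$ up to $C(\sqrt\delta+w_0^{1/4})w+o_N(1)$. Choose $\delta$ and then $w_0$ small.

**Step 2.** Fix an integer $m\ge2R/(\varepsilon\eta)$ and a small $\eta'\le\eta/4$. Construct regular profiles
$$t_0=t+\lambda_0,\qquad t_{j+1}=t_j+s1_{\Omega_j}+\lambda_{j+1}\quad(0\le j<m).$$
Here $0<\lambda_j<\eta'$, and $\Omega_j$ comes from Step 1 for $(t_j,R,\eta')$. Add the corresponding measures and take the least threshold $w_0$. Put
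$$\Omega=\bigcup_{j<m}\Omega_j\cup\{v_t^+-v_{t_m}>\eta/s\}.$$
By Lemma A2, $|\Omega|\le\eta$ if $\eta'$ is small.

Given $g$, some $j<m$ has $\int g''\le R|E|/m$, where $g''$ is the restriction of $g$ to $\Omega_j\setminus\bigcup_{i<j}\Omega_i$. Let $g'$ be its restriction to the complement of $\bigcup_{i\le j}\Omega_i$. Then $t+g\le t_j+g'+g''$. By Lemma A1, the increment in the statement is at least
$$\mathcal I(t_j+g'+h)-\mathcal I(t_j+g')-\eta|E|/4.$$
Apply Step 1 at $t_j$, and use $v_{t_j}\ge v_t^+-\eta/s$ outside $\Omega$. ∎

### A.3. Comparing shots with bands

Write $\Phi=\Phi_\varepsilon$ and $\kappa=s/\varepsilon$, and let $G_p(q)$ be the objective in (3). Call $q$ *admissible for $p$* if

$$q=\frac p{1+u(1-p)},\quad0\le u\le\kappa;\qquad\text{then}\quad\mathrm{kl}(p,q)=\log(1+u(1-p))-(1-p)\log(1+u).\tag{A9}$$

For a band $B$ and $\tau\ge0$, let $p_{B,\tau}$ equal $1$ on $B$ and $1-e^{-\tau\rho}$ elsewhere.

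**Lemma A7.** *Minimizers of $G_p$ exist and are admissible. The function $\Phi$ is Lipschitz in $L^1$, and $\Phi(1_B)=\mathcal I(\varepsilon+s1_B)$. Let $0<\tau<\tau'$, $p=p_{B,\tau}$ and $p'=p_{B,\tau'}$. If $q'$ minimizes $G_{p'}$ and $q$ is admissible for $p$, then*

$$G_p(q)-\Phi(p)\ge\frac{\tau'-\tau}{2\tau(1+\kappa)}\int(q-q')_+.\tag{A10}$$

*Proof.* Lowering values above $p$ to $p$ strictly improves $G_p$. The function $\log(1+\kappa q)+\mathrm{kl}(p,q)$ strictly decreases up to $q=p/(1+\kappa(1-p))$. By (A3), raising smaller values to this point also improves $G_p$. We may thus minimize over $0\le u\le\kappa$ in (A9). This gives the Lipschitz bound and the value at $1_B$.

Submodularity gives $G_p(q\vee\tilde q)+G_p(q\wedge\tilde q)\le G_p(q)+G_p(\tilde q)$. Take admissible $q_j$ within $2^{-j}$ of the infimum. Then $\sup_{j\ge m}q_j$ is within $2^{1-m}$, so $\limsup_jq_j$ is a minimizer by dominated convergence.

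Put $\ell(q)=\log\frac q{1-q}$. Subtract the nonnegative quantity $G_{p'}(q\vee q')-G_{p'}(q')$ from $G_p(q)-G_p(q\wedge q')$. Submodularity gives
$$G_p(q)-\Phi(p)\ge\tfrac12\int_{q>q'}(p'-p)\big(\ell(q)-\ell(q')\big).$$
On this set $\ell(q)-\ell(q')\ge(q-q')/(q(1-q'))$. The bounds $q\le\tau\rho$, $1-q'\le(1+\kappa)(1-p')$ and $p'-p\ge(\tau'-\tau)\rho(1-p')$ now yield (A10). ∎

For the $i$th partition in (a2), define a measure $\pi_i$ on bands by
$$\int f(E)\,\pi_i(dE)=\sum_A\int_0^\infty f(\{\rho_A>u\})\,du.$$
For every $\sigma\in\mathcal S$ we have, as $i\to\infty$,

$$\int1_E\,d\pi_i=\rho,\qquad\sup_E|E|\to0,\qquad\int\|\sigma*1_E\|_2^2\,d\pi_i\to0,\tag{A11}$$

where the supremum is over the bands occurring in $\pi_i$. The first assertion is the layer-cake formula. For the second, $\rho_A$ vanishes outside the $\delta_i$-neighborhood of $\gamma_a$ for each $a\in A$, where $\delta_i\to0$. These neighborhoods have uniformly small measure by compactness. The last integral is at most
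$$\iint\mu\{\operatorname{dist}(\omega+\theta-\theta',\gamma_a)\le\delta_i\}\,\sigma(d\theta)\,\sigma(d\theta').$$
This tends to zero by dominated convergence, because $\sigma(\Theta+\theta')=0$.

For a function $W(B,\tau)$ define
$$\mathcal L_iW(B,\tau)=\int\big[W(B\cup E,\tau)-W(B,\tau)\big]\,\pi_i(dE).$$

**Lemma A8.** *Let $\phi(B,\tau)=\Phi(p_{B,\tau})$. Then $\partial_\tau\phi\le\liminf_i\mathcal L_i\phi$ wherever $\tau>0$ and the derivative exists.*

*Proof.* Fix $\tau'>\tau$, and take $p,p',q'$ as in Lemma A7. Put $t=\varepsilon+sq'$ and $\hat q=q'\wedge p$. Then $\hat q$ is admissible for $p$, with some parameter $\hat u$.

Vary $q'$ upward on sets where $p'$ is bounded away from $0$ and $1$. Minimality and (A5) give $sv_t^+\ge(p'-q')/(q'(1-q'))$ on $\{0<p<1\}$. Hence $1+s(1-\hat q)v_t^+\ge p'/q'\ge p/\hat q$ there, and (A9) gives

$$\log\big(1+s(1-\hat q)v_t^+\big)-\mathrm{kl}(p,\hat q)\ge(1-p)\log(1+\hat u).\tag{A12}$$

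Let $E$ be a band occurring in $\pi_i$, and let $E'\subset E\setminus B$. Take a minimizer for $p_{B\cup E',\tau}$, and change its value on $E'$ from $1$ to $\hat q$. The result $\tilde q$ is admissible for $p$. With $h=s(1-\hat q)1_{E'}$,

$$\phi(B\cup E',\tau)-G_p(\tilde q)=\mathcal I(\varepsilon+s\tilde q+h)-\mathcal I(\varepsilon+s\tilde q)-\tfrac12\int_{E'}\mathrm{kl}(p,\hat q).\tag{A13}$$

In particular, $G_p(\tilde q)\le\Phi(p)+C|E|$. By (A10), the profile $g=s(\tilde q-q')_+$ satisfies $\int g\le R|E|$, with $R$ independent of $E$ and $E'$. Also $gh=0$ and $\varepsilon+s\tilde q\le t+g$.

Apply Lemma A6 to $(t,R,\eta)$, and choose $E'=E\setminus(B\cup\Omega)$. For thin $E$, submodularity, (A12), (A13) and the Lipschitz bound give
$$\phi(B\cup E,\tau)-\phi(B,\tau)\ge\tfrac12\int_E(1-p)\log(1+\hat u)-\eta|E|-C|E\cap\Omega|.$$
By (A11), the other bands contribute $o(1)$ to $\int|E|\,d\pi_i$. Integrate, let $i\to\infty$, and then let $\eta\to0$. We obtain

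$$\liminf_i\mathcal L_i\phi\ge\tfrac12\int\rho(1-p)\log(1+\hat u).\tag{A14}$$

Now let $\tau'\downarrow\tau$ along a sequence. By (A10), the $q'$ decrease to a limit $q^*$. It minimizes $G_p$ by dominated convergence, and (A14) holds with its parameter $u^*$. For $p''=p_{B,\tau+\delta}$,
$$\mathrm{kl}(p'',q^*)-\mathrm{kl}(p,q^*)=(p''-p)\log(1+u^*)+\mathrm{kl}(p'',p).$$
Here $0\le p''-p\le\delta\rho(1-p)$ and $\mathrm{kl}(p'',p)\le(p''-p)^2/(p(1-p))\le\delta^2\rho/\tau$. Using $q^*$ as a competitor for $p''$ shows that $\partial_\tau\phi\le\frac12\int\rho(1-p)\log(1+u^*)$. ∎

Let $S_N^\tau$ be the union of Poisson shots with intensity $\tau\nu_N$. Choose grid sets with $|B_N\triangle B|\to0$, and put
$$F_N(B,\tau)=\mathbb E\,I_N(\varepsilon+s1_{B_N\cup S_N^\tau}).$$
Bands form a complete separable metric space $\mathcal B$ under $|B\triangle B'|$. By (A3) and a diagonal argument, every subsequence of $F_N$ has a further subsequence converging pointwise to a Lipschitz function $F$ on $\mathcal B\times[0,2]$. Also $F(B,0)=\phi(B,0)$.

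**Lemma A9.** *For every $i$, we have $\partial_\tau F\ge\mathcal L_iF$ wherever $\tau>0$ and the derivative exists.*

*Proof.* Let $g(T)$ be the expected gain in $I_N$ from adding $T$ to $B_N\cup S_N^\tau$. It is submodular in $T$ and nonincreasing in $\tau$. Differentiating the Poisson expectation gives $\partial_\tau F_N=\int g(T_N(a))\,\nu_N(da)$.

For a cell $A$, number the conjugate pairs in decreasing order of $\rho_{N,A}$. Submodularity gives
$$g(T)\ge\sum_{j\in T}\big[g(\{1,\dots,j\})-g(\{1,\dots,j-1\})\big].$$
Integrating and summing by parts yields Lovász's inequality
$$\int_Ag(T_N(a))\,\nu_N(da)\ge\int_0^\infty g(\{\rho_{N,A}>u\})\,du.$$
By (a2), the level sets converge in measure for almost every $u$. Concavity of $F_N$ in $\tau$ and Fatou's lemma give $F(B,\tau)-F(B,\tau-\delta)\ge\delta\,\mathcal L_iF(B,\tau)$. ∎

### A.4. Proofs of the theorems

**Proof of Theorem 1.** By (A3) it suffices to treat $\varepsilon>0$.

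*Upper bound.* Combine shots of intensity $\tau\nu_N$ with single conjugate pairs of intensities $(1-\tau)\rho_N(k)$. The gain from a shot is at most the sum of the gains from its pairs. The expected information is therefore nonincreasing in $\tau$. So it is at most that of independent pairs with the same inclusion probabilities $p_N$, and $p_N\to p$.

Consider one pair, with real coordinate vector $V$ of dimension $m\in\{1,2\}$. Let $\mathcal G$ contain the pilot and all other observations. Write $J(\sqrt sV\mid\mathcal G)=\frac m2\log(1+u)$. The conditional entropy power inequality [21] gives $J(\sqrt{sq}\,V\mid\mathcal G)\ge\frac m2\log(1+qu)$ for $0\le q\le1$. By (5),
$$p_NJ(\sqrt sV\mid\mathcal G)\le J(\sqrt{sq}\,V\mid\mathcal G)+\tfrac m2\mathrm{kl}(p_N,q).$$
Replacing the pairs one at a time bounds the expected information by
$$I_N(\varepsilon+sq_N)+\tfrac12\int\mathrm{kl}(p_N,q_N)$$
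for any grid profile $q_N\le1$. Define $q_N$ by (A9), using $p_N$ and cell averages of an optimal parameter $u$. The bound tends to $\Phi(p)$. Neither this argument nor Lemma A7 uses (a3).

*Lower bound.* Take any subsequential limit $F$, and put $W=\phi-F$. For $0<\delta<1$ define
$$\bar W(B,\tau)=\delta^{-1}\int_\tau^{\tau+\delta}W(B,\tau')\,d\tau'.$$
The quantities $\mathcal L_iW$ are uniformly bounded. Lemmas A8 and A9 and Fatou's lemma therefore give

$$\partial_\tau\bar W\le\liminf_i\mathcal L_i\bar W\quad\text{on }\mathcal B\times[0,1].\tag{A15}$$

Give this complete space the metric $|B\triangle B'|+|\tau-\tau'|$. Put $\Psi=\bar W-\delta\tau$, and choose $0<\eta<\delta/(1+\int\rho)$. Since $\Psi$ is bounded and continuous, Ekeland's principle provides a point $(B,\tau)$ such that
$$\Psi(B,\tau)\ge\Psi(B_0,1),\qquad\Psi(\cdot)\le\Psi(B,\tau)+\eta\operatorname{dist}(\cdot,(B,\tau)).$$
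If $\tau>0$, then at this point $\partial_\tau\bar W\ge\delta-\eta$ and $\mathcal L_i\bar W\le\eta\int\rho$. This contradicts (A15), so $\tau=0$. Since $W$ is Lipschitz and $W(B,0)=0$, it follows that $W(B_0,1)\le C\delta$. Letting $\delta\to0$ proves $F(B_0,1)\ge\Phi(p)$.

*Concentration.* The Poisson Poincaré inequality [22] bounds a variance by the integrated mean square effect of adding one point. By (A3), the variance of the information is thus at most
$$C\int|T_N(a)|^2\,\nu_N(da)\le C\sup_a|T_N(a)|\int\rho_N\to0.\qquad∎$$

**Proof of Theorem 2.** Existence and monotonicity of minimizers follow from Lemma A7. The function $\varepsilon\mapsto I_N(\varepsilon+s1_{S_N})$ is concave, with derivative half the Bayes error. By Theorem 1, this error converges in probability to $2\partial_\varepsilon\Phi_\varepsilon(p)$ wherever that derivative exists. This excludes at most countably many $\varepsilon$.

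Fix such an $\varepsilon$ and a minimizer $q$. The concave function
$$\lambda\mapsto\mathcal I(\lambda+sq)+\tfrac12\int\mathrm{kl}(p,q)$$
lies above $\Phi_\lambda(p)$ and touches it at $\varepsilon$. It is therefore differentiable there, with the same derivative. By (A5) with $\Pi$ omitted, $\frac12\mathcal E(\varepsilon+sq)$ lies between its two one-sided derivatives. ∎

**Proof of Theorem 3.** If $\Theta$ is countable, weak mixing gives (a3), and Theorem 1 applies.

Otherwise the symmetric Borel null set $\Theta$ carries a symmetric probability measure $\sigma$ without atoms. Let $\zeta$ be the Gaussian field with spectral measure $\sigma$. It is weakly mixing because $\sigma$ has no atoms, and it has zero entropy because $\sigma$ is singular [23]. Put $\chi=1_{\zeta>0}$ and $X=\chi G$, as in Section 5.1. Then $X$ is weakly mixing.

Let $m_N(\theta)=n^{-1}\mathbb E|\mathcal F\chi(\theta)|^2$. Projection onto the first Gaussian chaos, followed by the lower bound for the Fejér kernel on its central cell, gives $m_N(\theta)\ge c\,\sigma(\text{cell of }\theta)$. Expanding (4), with a remainder uniform in $N$, gives

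$$\mathbb EI_N(s1_S)=\frac s4\int p_N-\frac{s^2}4\sum_\theta m_N(\theta)\,\frac1n\sum_k\mathbb P(k,k+\theta\in S)+O(s^3)+o(1).\tag{A16}$$

Compare the shots with independent pairs having the same marginals. The probabilities of $\{k,l\in S\}$ agree for $l=\pm k$. For other $l$, the probability under shots is larger by
$$(1-p_N(k))(1-p_N(l))(e^{\rho_N(k,l)}-1),\qquad\rho_N(k,l)=\nu_N\{a:k,l\in T_N(a)\}.$$

Fix $\theta\in\Theta\setminus\{0\}$, and let $\theta_N$ be its nearest grid point. Let $\rho^\theta$ be the density of the frequency marginal of $\mu$ restricted to $\{\omega+\theta\in\gamma_a\}$. Then $\int\rho^\theta>0$. Put
$$L_k=\Big\{\omega:\ |\omega-k|<\tfrac1{2N},\ \ |\omega+\theta-k-\theta_N|<\tfrac1{2N}\Big\}.$$
The two discs have centers at most $1/(\sqrt2N)$ apart. Hence the $L_k$ are disjoint, and their union is a $1/N$-periodic set of measure at least an absolute constant $c_0>0$.

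If $\omega\in L_k$ and both $\omega$ and $\omega+\theta$ lie on $\gamma_a$, then $k,k+\theta_N\in T_N(a)$. The length bound gives $\int_{L_k}\rho^\theta\le C\rho_N(k,k+\theta_N)/n$. At most four indices have $k+\theta_N=-k$. The excess probability, averaged over $k$, thus has lower limit at least
$$\frac{c_0}C\int(1-p(\omega))(1-p(\omega+\theta))\,\rho^\theta(\omega)\,d\omega>0.$$

Integrate against $\sigma$ and apply Fatou's lemma in (A16). The upper bound for independent pairs then gives, for some $c_1>0$,
$$\limsup_N\mathbb EI_N(s1_{S_N})\le\Phi_0(p)-c_1s^2+O(s^3).$$
This is less than $\Phi_0(p)$ for small $s$. Since the information is uniformly bounded, it cannot converge to $\Phi_0(p)$ in probability. ∎

## References

1. Bian, W.; Chen, Y.; Ye, X.; Zhang, Q. An optimization-based meta-learning model for MRI reconstruction with diverse dataset. arXiv:2110.00715, **2021**.
2. Lustig, M.; Donoho, D.; Pauly, J.M. Sparse MRI: The application of compressed sensing for rapid MR imaging. *Magn. Reson. Med.* **2007**, *58*, 1182–1195.
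3. Krahmer, F.; Ward, R. Stable and robust sampling strategies for compressive imaging. *IEEE Trans. Image Process.* **2014**, *23*, 612–622.
4. Chauffert, N.; Ciuciu, P.; Kahn, J.; Weiss, P. Variable density sampling with continuous trajectories. *SIAM J. Imaging Sci.* **2014**, *7*, 1962–1992.
5. Boyer, C.; Bigot, J.; Weiss, P. Compressed sensing with structured sparsity and structured acquisition. *Appl. Comput. Harmon. Anal.* **2019**, *46*, 312–350.
6. Millard, C.; Hess, A.T.; Mailhé, B.; Tanner, J. Approximate message passing with a colored aliasing model for variable density Fourier sampled images. arXiv:2003.02701, **2020**.
7. Tulino, A.M.; Caire, G.; Verdú, S.; Shamai, S. Support recovery with sparsely sampled free random matrices. *IEEE Trans. Inf. Theory* **2013**, *59*, 4243–4271.
8. Reeves, G.; Pfister, H.D. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory* **2019**, *65*, 2252–2283.
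9. Li, Y.; Fan, Z.; Sen, S.; Wu, Y. Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature. arXiv:2212.10624, **2022**.
10. Dudeja, R.; Sen, S.; Lu, Y.M. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753, **2022**.
11. Gorini, N.; Jones, C.; Kunisky, D.; Pesenti, L. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, **2026**.
12. Guo, D.; Shamai, S.; Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* **2005**, *51*, 1261–1282.
13. Lovász, L. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*; Springer, 1983; pp. 235–257.
14. Calinescu, G.; Chekuri, C.; Pál, M.; Vondrák, J. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007; pp. 182–196.
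15. Topkis, D.M. Minimizing a submodular function on a lattice. *Oper. Res.* **1978**, *26*, 305–321.
16. Ekeland, I. On the variational principle. *J. Math. Anal. Appl.* **1974**, *47*, 324–353.
17. Kieffer, J.C. A generalized Shannon–McMillan theorem for the action of an amenable group on a probability space. *Ann. Probab.* **1975**, *3*, 1031–1037.
18. Peligrad, M.; Wu, W.B. Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.* **2010**, *38*, 2009–2022.
19. Giurgiu, A.; Macris, N.; Urbanke, R. Spatial coupling as a proof technique and three applications. *IEEE Trans. Inf. Theory* **2016**, *62*, 5281–5295.
20. Kamiński, B.; Liardet, P. Spectrum of multidimensional dynamical systems with positive entropy. *Studia Math.* **1994**, *108*, 77–85.
21. El Gamal, A.; Kim, Y.-H. *Network Information Theory*; Cambridge University Press, 2011.
22. Last, G.; Penrose, M. *Lectures on the Poisson Process*; Cambridge University Press, 2017.
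23. de la Rue, T. Entropie d'un système dynamique gaussien: cas d'une action de $\mathbb Z^d$. *C. R. Acad. Sci. Paris Sér. I* **1993**, *317*, 191–194.
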